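\documentclass[a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\Sfd}{S_{\mathrm{fd}}}
\newcommand{\sini}{s_{\mathit{in}}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Val}{\mathit{Val}}
\newcommand{\Rate}{\mathcal{R}}
\newcommand{\Imp}{\mathcal{I}}
\newcommand{\size}[1]{\|#1\|}
\newcommand{\norm}[1]{\|#1\|_\infty}

\begin{document}

\title{Near-Optimal Timeout Synthesis for Fixed-Delay CTMC
with Positive Cost Rates: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Br\'azdil, Koren\v{c}iak, Kr\v{c}\'al, Novotn\'y and \v{R}eh\'ak showed how
to choose the timeouts of a fixed-delay continuous-time Markov chain with
positive cost rates so that the expected cost of reaching a goal is within
$\varepsilon$ of its infimum, whenever that infimum is finite. Their
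algorithm takes time exponential in the size of the model and polynomial in
$1/\varepsilon$. We give a short, self-contained proof of this theorem. The
timeouts are read off one linear program. It consists of the Bellman
inequalities of an Euler scheme, including those for the inadmissible delay
zero. The discretization error is then proportional to elapsed time and can
be charged to the cost. This removes the analysis of ``bad sinks'' that forms
the core of the original proof.
\end{abstract}

\section{Introduction}

In a continuous-time Markov chain (CTMC) every waiting time is exponentially
distributed, which makes timeouts awkward to model. A \emph{fixed-delay CTMC}
(fdCTMC) has an additional timer. When started in a state $s$, the timer is
set to a delay $\dd(s)$. It may keep running while the chain moves, and it
triggers a transition when it expires. Costs are paid for transitions and for
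time spent in states. Br\'azdil et al.~\cite{BKKNR} asked how to choose $\dd$.

\begin{problem}[Unconstrained cost optimization]
Given $\varepsilon>0$, find positive delays for which the expected total cost
of reaching a goal state exceeds its infimum over all positive delays by less
than $\varepsilon$.
\end{problem}

Their main theorem \cite[Theorem~1]{BKKNR} solves this problem in exponential
time when all cost rates are positive. The chief obstacle is that delays may
be arbitrarily short, as their Example~3 shows.

\begin{example}\label{ex}
Two states $a$ and $b$ have cost rates $2$ and $1$. From either one the goal
is reached at rate $1$, and a timeout leads to the other state. Transitions
are free. The infimum of the expected cost is $1$, and it is not attained.
When both delays are small, the cost is roughly
$(2\dd(a)+\dd(b))/(\dd(a)+\dd(b))$. So on any uniform grid, however fine,
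rounding near-optimal delays up can raise the cost from about $1$ to about
$3/2$.
\end{example}

The proof in \cite{BKKNR} bounds the error made in one step and multiplies it
by the expected number of steps. It therefore needs near-optimal delays that
do not make too many steps \cite[Lemma~4]{BKKNR}. These are obtained by
finding the ``bad sinks'' in which timeouts follow each other rapidly,
selecting a state in each, and estimating the effect of lengthening its
delay. That argument takes eight auxiliary lemmas. Further arguments deal
with long delays and with the rounding of irrational probabilities.

\paragraph{Our contribution.}
We prove the same theorem, with the same hypotheses and the same bound on the
running time. The proof rests on two observations.
\begin{enumerate}
\item \textbf{Errors can be charged to time.} The Euler polygon of the
one-step Bellman operator is rational, and its error is at most a small
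multiple of the expected duration of the step. The same holds for the error
of cutting off long delays. Since cost rates are positive, these errors add
up to a small \emph{relative} error in the total cost, however many steps are
made.
\item \textbf{Zero should be a grid point.} An inequality that holds at the
vertices of a polygon holds along its edges. If the grid contains zero,
finitely many Bellman inequalities thus cover arbitrarily short delays too. A
maximal solution of these inequalities never forces an endless sequence of
zero delays, so the zeros can afterwards be made slightly positive.
\end{enumerate}
Besides elementary facts about Markov chains and linear differential
equations, we use only that linear programs can be solved in polynomial time.
The separate results of \cite{BKKNR} on partial observation are not treated
here.

\paragraph{Related work.}
From \cite{BKKNR} we keep the idea of observing the process when the timer is
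reset, and that of bounding the optimum by the cost of a constant delay. The
formulas for one such step are the usual ones for deterministic and
stochastic Petri nets \cite{MC,Lin}.

We know of no other proof of the full theorem. The implementation in
\cite{KRF} requires, among other things, a positive impulse cost on every
timeout, which excludes Example~\ref{ex}. The symbolic algorithm of
\cite{KKR} takes its discretization constants from \cite{BKKNR}. The
mean-payoff problem of \cite{BDKKR} confines each parameter to a given
interval.

The linear program of Bellman inequalities is the standard one for stochastic
shortest paths. For finitely many actions it is known to yield an optimal
policy among those that reach the goal, even in the presence of zero-cost
cycles; see de~Alfaro~\cite{dA}, Bertsekas and Yu~\cite{BY}, and Guillot and
Stauffer~\cite{GS}. Our Lemma~\ref{lem:zero} is a case of this principle, and
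we prove it directly. Piecewise linear and polynomial approximations of value
functions are also familiar from time-bounded reachability~\cite{FRSZ}. What
we add is the combination of these tools described above.

Section~\ref{sec:prelim} recalls the model, and Section~\ref{sec:main}
contains the whole proof.

\section{Preliminaries}\label{sec:prelim}

Inequalities and absolute values of vectors are taken componentwise. A scalar
added to or compared with a vector stands for a constant vector, and $\one$
is the all-ones vector. A matrix is \emph{substochastic} if it is
non-negative and its row sums are at most $1$. Such a matrix preserves
inequalities and does not increase the maximum norm $\norm{\cdot}$.

\begin{definition}[\cite{BKKNR}]
An \emph{fdCTMC structure} $C=(S,\lambda,P,\Sfd,F,\sini)$ consists of a
finite state set $S$, a rate $\lambda>0$, a subset $\Sfd\subseteq S$,
stochastic matrices $P$ on $S\times S$ and $F$ on $\Sfd\times S$, and an
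initial state $\sini$. A \emph{delay function} is a map
$\dd\colon\Sfd\to\mathbb{R}_{>0}$.
\end{definition}

The process $C(\dd)$ starts in $\sini$. At the ticks of a Poisson process of
rate $\lambda$ it takes \emph{exp-delay transitions}, drawn from $P$. The
timer runs exactly while the state is in $\Sfd$. When it expires, the process
takes a \emph{fixed-delay transition}, drawn from $F$. An exp-delay transition
from $\Sfd$ to $\Sfd$ leaves the timer running. On any other arrival in a
state $s\in\Sfd$, including the start of the run, the timer is set to
$\dd(s)$.

\paragraph{Total cost before reaching a goal.}
A \emph{cost structure} $(G,\Rate,\Imp_P,\Imp_F)$ specifies goal states
$G\subseteq S$, a cost $\Rate(s)\ge0$ per unit of time spent in $s$, and
impulse costs $\Imp_P(s,s')\ge0$ and $\Imp_F(s,s')\ge0$ for the two kinds of
transitions. A run pays these costs up to and including its first transition
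into $G$. A run with no such transition has cost $\infty$. We write
$E_{C(\dd)}$ for the expected cost and put $\Val=\inf_{\dd}E_{C(\dd)}$.

All input numbers are rational, and $\size{C}$ is the binary size of $C$
together with its cost structure. The tolerance $\varepsilon$ may be taken to
be the reciprocal of an integer.

\paragraph{Two standard facts.}
We use the following.
\begin{description}
\item[(LP)] If a linear program with rational data has an optimal solution,
then a rational one can be computed in time polynomial in the binary size of
the program \cite{Kh,Sch}.
\item[(Exit)] Suppose that from each state of a set, a Markov chain leaves
the set within $n$ steps with probability at least $q>0$. Then it leaves
after at most $n/q$ steps on average. (Split the run into blocks of $n$
steps.)
\end{description}

\section{Unconstrained Optimization}\label{sec:main}

\begin{theorem}[Br\'azdil et al.~\cite{BKKNR}]\label{thm}
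Let an fdCTMC structure $C$, a cost structure with $\Rate(s)>0$ for all
$s\in S$, and $\varepsilon>0$ be given. In time exponential in $\size{C}$ and
polynomial in $1/\varepsilon$, one can decide whether $\Val<\infty$ and, if
so, compute a delay function $\dd^*$ with
\[
\Val\;\le\;E_{C(\dd^*)}\;<\;\Val+\varepsilon .
\]
\end{theorem}

We first normalize the input. If $\sini\in G$, we start instead in a fresh
non-goal copy of $\sini$, whose delay plays the role of $\dd(\sini)$. We
measure time in units of $1/\lambda$ and cost in units of
$\min_s\Rate(s)/\lambda$, and decrease $\varepsilon$ if necessary, so that
\[
\lambda=1,\qquad \Rate\ge1,\qquad \varepsilon\le1 .
\]
This increases $\size{C}$ at most polynomially, and $1/\varepsilon$ by a
factor at most exponential in $\size{C}$.

Let $V$ be the set of non-goal states reachable from $\sini$ without visiting
$G$, along transitions of either kind with positive entries in $P$ or $F$.
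Every finite path of such transitions has positive probability under every
$\dd$. Hence, if some state of $V$ has no path to $G$, then $\Val=\infty$ and
we stop. From now on every state of $V$ has such a path;
Lemma~\ref{lem:bound} will then give $\Val<\infty$. Put $n=|V|$, and let $p$
be the least positive entry of $P$ and $F$.

\subsection{Reduction to Discrete Time}

To treat all states alike, we give each $s\notin\Sfd$ an idle timeout with
$F(s,s)=1$, zero impulse cost, and an arbitrary delay $\dd(s)>0$ that is set
afresh on every arrival in $s$. As exponential waiting times are memoryless,
this does not affect the expected cost. The symbol $\Sfd$ keeps its original
meaning. An \emph{epoch} lasts from one setting of the timer to the next, or
until $G$ is entered.

All vectors and matrices below are indexed by $V$. In matrix expressions, $P$
and $F$ denote their substochastic restrictions to $V\times V$. Write
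$P=A+B$, where $A$ contains the entries with both states in $\Sfd$ and $B$
the others. Put $Q=A-I$ and
\[
\rho(s)=\Rate(s)+\sum_{s'\in S}P(s,s')\,\Imp_P(s,s'),\qquad
f(s)=\sum_{s'\in S}F(s,s')\,\Imp_F(s,s') .
\]

Consider an epoch that starts in $s$ with delay $t$. It survives exactly the
transitions recorded in $A$. So the probability that it is still running at
time $x<t$, in state $s'$, is the $(s,s')$ entry of the substochastic matrix
$e^{xQ}=e^{-x}\sum_j x^jA^j/j!$. In $s'$, cost accrues at expected rate
$\rho(s')$, and a new epoch begins in $s''\in V$ at rate $B(s',s'')$. A
timeout in $s'$ costs $f(s')$ on average. The expected duration of the epoch,
its expected cost, and the probabilities of the starting states of the next
epoch are therefore given by row $s$ of
\begin{gather*}
\tau_t=\int_0^t e^{xQ}\one\,dx,\qquad
c_t=e^{tQ}f+\int_0^t e^{xQ}\rho\,dx,\\
T_t=e^{tQ}F+\int_0^t e^{xQ}B\,dx ,
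\end{gather*}
respectively. The matrix $T_t$ is substochastic, and $\tau_t$ is
non-decreasing in $t$. Since $\rho\ge1$ and $e^{xQ}\one\ge e^{-x}$, we have
\begin{equation}\label{eq:time}
c_t\;\ge\;\tau_t\;\ge\;1-e^{-t}.
\end{equation}
For $t\ge0$, the \emph{Bellman operator} of the delay $t$ is
\begin{equation}\label{eq:phi}
\Phi_tv\;=\;c_t+T_tv\;=\;e^{tQ}(f+Fv)+\int_0^t e^{xQ}(\rho+Bv)\,dx .
\end{equation}

For a delay function $\dd$, form $c_\dd$ and $T_\dd$ by taking row $s$ from
$c_{\dd(s)}$ and $T_{\dd(s)}$. Let $E_\dd(s)$ be the expected total cost when
the process starts in $s$, so that $E_{C(\dd)}=E_\dd(\sini)$. The usual
comparison principle holds.

\begin{lemma}\label{lem:compare}
Let $\dd$ be a delay function, $\alpha>0$, and $v\in\mathbb{R}_{\ge0}^V$.
\begin{enumerate}
\item[(a)] If $v\le\alpha c_\dd+T_\dd v$, then $v\le\alpha E_\dd$.
\item[(b)] If $v\ge\alpha c_\dd+T_\dd v$, then $v\ge\alpha E_\dd$.
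\end{enumerate}
\end{lemma}
\begin{proof}
The expected sum of the costs of all epochs is $\sum_{j\ge0}T_\dd^jc_\dd$.
If this series is finite at $s$, then $(T_\dd^m\one)(s)\to0$, because every
entry of $c_\dd$ is positive by \eqref{eq:time}. In that case $G$ is reached
from $s$ almost surely. Hence the series equals $E_\dd$ in every component,
finite or not.

Iterating the hypothesis $m$ times compares $v$ with
$\alpha\sum_{j<m}T_\dd^jc_\dd+T_\dd^mv$. The last term tends to $0$ wherever
$E_\dd$ is finite, which gives (a). It is non-negative, which gives (b).
\qed
\end{proof}

\subsubsection{Bounding the Value.}
A single constant governs all our estimates:
\[
K=\bigl\lceil\, n\,(3n/p)^n\,(\norm{\rho}+\norm{f})\,\bigr\rceil .
\]

\begin{lemma}\label{lem:bound}
We have $\rho\le K$ and $f\le K$, and $E_\dd\le K$ for the constant delay
function $\dd\equiv1$. In particular, $\Val\le K$.
\end{lemma}
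\begin{proof}
The first two bounds are clear. From any state of $V$ take a path to $G$ with
at most $n$ transitions, and cut it into epochs. Consider a piece with
$m\ge1$ transitions, $j$ of which are exp-delay transitions. An epoch with
delay $1$ follows this piece if the Poisson process ticks exactly $j$ times
in one unit of time and the $m$ successors are drawn as prescribed. This has
probability at least $p^m/(e\cdot j!)\ge(p/(3n))^m$. So $G$ is reached within
$n$ epochs with probability at least $(p/(3n))^n$. By (Exit), the expected
number of epochs is at most $n(3n/p)^n$. Finally,
$c_1\le\norm{\rho}+\norm{f}$.
\qed
\end{proof}

\subsection{Discretization}

We use a step $h$, a horizon $D$ and a relative error $\eta$, given by
\[
h=\frac1{\lceil100K^2/\varepsilon\rceil},\qquad
N=\frac1{h^2},\qquad D=Nh=\frac1h,\qquad
\eta=20Kh\le\frac{\varepsilon}{5K}\le\frac15 .
\]
By \eqref{eq:phi}, the function $u(t)=\Phi_tv$ solves $u'=Qu+\rho+Bv$ with
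$u(0)=f+Fv$. Let $U_tv$ be the Euler polygon of this equation. Its vertices
are
\begin{equation}\label{eq:euler}
U_0v=f+Fv,\qquad U_{(k+1)h}v=(I+hQ)\,U_{kh}v+h(\rho+Bv),
\end{equation}
and it is linear in $t$ between them. The matrix $I+hQ=(1-h)I+hA$ is
substochastic. Thus each $U_{kh}v$ is an affine function of $v$ with
non-negative rational coefficients.

\begin{lemma}\label{lem:estimates}
If $0\le v\le3K$, then
\begin{enumerate}
\item[(a)] $\Phi_tv\le f+Fv+5Kt$ for all $t\ge0$;
\item[(b)] $|\Phi_tv-U_tv|\le10Kh\,\tau_t$ for all $t\ge0$;
\item[(c)] $\Phi_Dv\le\Phi_tv+4Kh\,\tau_t$ for all $t\ge D$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $u_0=f+Fv$, so that $0\le u_0\le4K$. The polygon has slope
$\sigma_k=QU_{kh}v+\rho+Bv$ on $[kh,(k+1)h]$. The first slope
$\sigma_0=(Au_0+Bv+\rho)-u_0$ is a difference of two vectors with entries in
$[0,5K]$, and $\sigma_{k+1}=(I+hQ)\sigma_k$. Hence $\norm{\sigma_k}\le5K$ for
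all $k$.

(a) By \eqref{eq:phi}, the derivative of $\Phi_tv$ with respect to $t$ is
$e^{tQ}\sigma_0\le5K$.

(b) The difference $z(t)=\Phi_tv-U_tv$ is continuous, and $z(0)=0$. For
$kh<t<(k+1)h$ it satisfies $z'=Qz+r$, where $r(t)=(t-kh)\,Q\sigma_k$. As
$Q=A-I$, we have $|r(t)|\le h\cdot2\cdot5K$. Variation of constants gives
\[
|z(t)|=\Bigl|\int_0^t e^{xQ}\,r(t-x)\,dx\Bigr|\le10Kh\,\tau_t .
\]

(c) All terms in \eqref{eq:phi} are non-negative, so
$\Phi_Dv-\Phi_tv\le e^{DQ}u_0\le4Ke^{DQ}\one$. The vector $e^{xQ}\one$ of
survival probabilities is non-increasing in $x$. Therefore
$e^{DQ}\one\le\tau_D/D\le h\,\tau_t$.
\qed
\end{proof}

\subsubsection{The Linear Program.}
Consider the following program in the variables $v(s)$, $s\in V$:
\begin{equation}\label{eq:lp}
\begin{aligned}
\text{maximize}\quad&\textstyle\sum_{s\in V}v(s)\\
\text{subject to}\quad&0\le v\le2K
\quad\text{and}\quad v\le U_{kh}v\quad\text{for }k=0,1,\dots,N.
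\end{aligned}
\end{equation}
Its feasible set is compact and contains $0$, so an optimal solution exists.
Up to a factor $1+\eta$, any feasible solution bounds the cost of all delay
functions from below.

\begin{proposition}\label{prop:lower}
If $v$ is feasible for \eqref{eq:lp}, then $v\le(1+\eta)E_\dd$ for every
delay function $\dd$. In particular, $v(s)<2K$ for all $s\in V$.
\end{proposition}
\begin{proof}
Let $0<t\le D$. Then $U_tv$ is a convex combination of two vertices
$U_{kh}v$ with $0\le k\le N$; for $t<h$ this is where $k=0$ is needed. So
Lemma~\ref{lem:estimates}(b) gives
\[
v\le U_tv\le\Phi_tv+10Kh\,\tau_t .
\]
For $t>D$, this inequality at $D$ and Lemma~\ref{lem:estimates}(c) give
$v\le\Phi_tv+14Kh\,\tau_t$. Since $\tau_t\le c_t$, we obtain
$v\le(1+\eta)c_t+T_tv$ for all $t>0$. Take $t=\dd(s)$ in row $s$ and apply
Lemma~\ref{lem:compare}(a). The last claim follows by choosing $\dd\equiv1$
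and using Lemma~\ref{lem:bound}.
\qed
\end{proof}

\subsubsection{Reading Off the Delays.}
Fix an optimal solution $v$ of \eqref{eq:lp}. Let $Z$ be the set of states at
which no constraint with a positive delay is tight:
\[
Z=\{s\in V\mid v(s)<(U_{kh}v)(s)\text{ for all }1\le k\le N\}.
\]
For $s\in V\setminus Z$ choose $1\le k\le N$ with $v(s)=(U_{kh}v)(s)$, and
put $\dd^*(s)=kh$. For $s\in Z$ put
\[
\dd^*(s)=\delta,\qquad\text{where }\delta=h^2p^n/n .
\]
The delay $\delta$ stands in for zero. The next lemma shows that zero is
tight on $Z$, and that timeouts alone lead out of $Z$.

\begin{lemma}\label{lem:zero}
For every $s\in Z$ we have $v(s)=(f+Fv)(s)$, and some path of fixed-delay
transitions leads from $s$ to $S\setminus Z$.
\end{lemma}
\begin{proof}
If the first claim fails, let $Y=\{s\}$. If only the second fails, let $Y$
consist of $s$ and all states reachable from it by fixed-delay transitions.
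In both cases $Y\subseteq Z$. Increase $v$ on $Y$ by a small $\theta>0$.

No right-hand side in \eqref{eq:lp} decreases, so only constraints at states
of $Y$ can be violated. Among these, the bound $2K$ is slack by
Proposition~\ref{prop:lower}, and the constraints with $k\ge1$ are slack
because $Y\subseteq Z$. The constraint with $k=0$ is slack in the first case.
In the second case both of its sides grow by $\theta$, as no fixed-delay
transition leaves $Y$. So the new vector is feasible for small $\theta$,
which contradicts the optimality of $v$.
\qed
\end{proof}

\begin{proposition}\label{prop:upper}
The delay function $\dd^*$ satisfies $(1-\eta)E_{\dd^*}\le v+\eta$.
\end{proposition}
\begin{proof}
Let $y(s)$ be the expected number of steps needed to leave $Z$ from $s$ in
the discrete chain that takes only fixed-delay transitions. Then $y=0$ on
$V\setminus Z$ and $y=1+Fy$ on $Z$. The paths in Lemma~\ref{lem:zero} can be
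chosen of length at most $n$, so (Exit) gives $y\le n/p^n$. Put
\[
w=v+5K\delta\,y,\qquad\text{so that}\qquad 0\le v\le w\le v+5Kh^2\le3K .
\]
For $s\in Z$, Lemma~\ref{lem:estimates}(a) and Lemma~\ref{lem:zero} give
\[
(\Phi_\delta w)(s)\le(f+Fw)(s)+5K\delta
=v(s)+5K\delta\,\bigl(1+(Fy)(s)\bigr)=w(s).
\]
For $s\in V\setminus Z$, let $t=\dd^*(s)\ge h$. Then
$(U_tv)(s)=v(s)=w(s)$, and \eqref{eq:time} gives
$c_t(s)\ge\tau_t(s)\ge1-e^{-h}\ge h/2$. Using first that $T_t$ is
substochastic and then Lemma~\ref{lem:estimates}(b), we get
\begin{align*}
(\Phi_tw)(s)&\le(\Phi_tv)(s)+5Kh^2\\
&\le w(s)+10Kh\,\tau_t(s)+5Kh^2\;\le\;w(s)+\eta\,c_t(s).
\end{align*}
The two cases together show that $(1-\eta)c_{\dd^*}+T_{\dd^*}w\le w$. By
Lemma~\ref{lem:compare}(b), $(1-\eta)E_{\dd^*}\le w\le v+\eta$.
\qed
\end{proof}

\paragraph{Example~\ref{ex} (cont.)}
Here $Q=-I$, $B=0$, $f=0$ and $\rho=(2,1)$, so
$U_{kh}v=\rho+(1-h)^k(Fv-\rho)$. The constraints with $k=0$ force
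$v(a)=v(b)$, and the optimum is $v=(1,1)$. Every constraint $v\le U_{kh}v$ is
tight at $b$, but only the one with $k=0$ is tight at $a$. Thus $Z=\{a\}$,
$\dd^*(a)=h^2/2$ and $\dd^*(b)\ge h$, so almost all time is spent in the
cheaper state.

\subsubsection{The Algorithm for Theorem~\ref{thm}.}
Normalize the input and test whether every state of $V$ has a path to $G$. If
so, compute $K$ and $h$, build \eqref{eq:lp} from \eqref{eq:euler}, and solve
it. Return $\dd^*$ on $V\cap\Sfd$, converted to the original unit of time,
and arbitrary delays on the rest of $\Sfd$.

For correctness, evaluate Propositions~\ref{prop:lower} and~\ref{prop:upper}
at $\sini$ and take the infimum over $\dd$. This gives
$(1-\eta)E_{C(\dd^*)}\le(1+\eta)\Val+\eta$. Since $\Val\le K$,
\[
E_{C(\dd^*)}-\Val\;\le\;\frac{2\eta\Val+\eta}{1-\eta}
\;\le\;\frac{3K\eta}{1-\eta}\;\le\;\frac34\,\varepsilon\;<\;\varepsilon .
\]

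For the running time, note that \eqref{eq:lp} has $n$ variables and $n(N+3)$
constraints. Let $L$ be the least common denominator of the entries of $P$,
$F$, $\rho$ and $f$; its length is polynomial in $\size{C}$. By induction on
$k$, the coefficients of $U_{kh}$ lie in $[0,K(1+kh)]$ and have the common
denominator $(L/h)^{k+1}$. So the program can be built, solved by (LP), and
inspected for tight constraints in time polynomial in $\size{C}$ and
$1/h=\lceil100K^2/\varepsilon\rceil$. As $K\le\exp(\size{C}^{O(1)})$, this
time is exponential in $\size{C}$ and polynomial in $1/\varepsilon$.
Theorem~\ref{thm} is proved. \qed

\section{Conclusions}

For fdCTMC with positive cost rates and finite optimal cost, near-optimal
timeouts can be read off one linear program. Its feasibility bounds the cost
of every delay function from below, and its optimality supplies delays that
nearly attain this bound. The program itself decides which state of a cycle
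of rapid timeouts receives a longer delay, a choice that is made by explicit
analysis in~\cite{BKKNR}. Positive cost rates are needed to obtain
$c_t\ge\tau_t$, the inequality that turns an error per unit of time into a
relative error in cost.

\end{document}
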